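# Gradient-Free Minimax Optimization: Near-Optimal Query Complexity in Each Block

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic nonconvex-strongly-concave minimax problems that are accessible only through sampled function values. Let $d_1,d_2$ be the dimensions of the two variables and $\kappa$ the condition number. Xu, Wang, Liang and Poor find an $\epsilon$-stationary point with $O((d_1+d_2)\kappa^3\epsilon^{-3})$ queries. Finite differences applied to the best current first-order method give $O((d_1+d_2)\kappa^{3/2}\epsilon^{-3})$. Under the assumptions of Xu et al., we give an algorithm that needs $O((d_1\kappa^{1/2}+d_2\kappa^{3/2})\epsilon^{-3})$ queries for small $\epsilon$. If each sample function is also smooth in the maximization variable, the bound falls to $O((d_1\kappa^{1/2}+d_2\kappa)\epsilon^{-3})$. In high dimension, both bounds are optimal up to one logarithmic factor among all randomized algorithms, including those that reuse samples. We also improve the known finite-sum rates.

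## 1 Introduction

Robust learning and adversarial training lead to problems of the form

$$\min_{x\in\mathbb R^{d_1}}\Big\{\Phi(x):=\max_{y\in\mathbb R^{d_2}}f(x,y)\Big\},\qquad f(x,y)=\mathbb E\,F(x,y;\xi).\tag{1}$$

In the *online case*, $\xi$ follows an unknown distribution. In the *finite-sum case*, it is uniform over $n$ samples. We take $f$ to be strongly concave in $y$ and possibly nonconvex in $x$. When $F$ is a black box, the cost of an algorithm is the number of values $F(x,y;\xi)$ that it requests.

Xu et al. [1] introduced variance reduction to this setting and obtained the query complexity $O((d_1+d_2)\kappa^3\epsilon^{-3})$. The first-order theory has since advanced. VR-SPDE [2] uses $O(\kappa^{3/2}\epsilon^{-3})$ stochastic gradients, which is optimal for zero-respecting methods under averaged smoothness [3]. A gradient can be approximated from $d_1+d_2+1$ values, so the benchmark is now $O((d_1+d_2)\kappa^{3/2}\epsilon^{-3})$. This leaves the following question.

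- *Can a gradient-free method beat the dimension times the optimal first-order complexity, and what is the optimal number of queries?*

**Table 1.** Leading terms of the online query complexity. The index $\theta\in[1,\kappa]$ is defined in Section 2.2, and $\theta=\kappa$ is always admissible.

| Result | Function queries |
|---|---|
| ZO-SGDMSA [4] | $\tilde O((d_1+d_2)\kappa^2\epsilon^{-4})$ |
| ZO-VRGDA [1] | $O((d_1+d_2)\kappa^3\epsilon^{-3})$ |
| VR-SPDE [2] with finite differences (Moreau-envelope stationarity) | $O((d_1+d_2)\kappa^{3/2}\epsilon^{-3})$ |
| **Theorem 1**, assumptions of [1] | $O((d_1\kappa^{1/2}+d_2\kappa^{3/2})\epsilon^{-3})$ |
| **Theorem 1**, samples smooth in $y$ ($\theta=1$) | $O((d_1\kappa^{1/2}+d_2\kappa)\epsilon^{-3})$ |
| **Theorem 3**, lower bound | $\tilde\Omega((d_1\kappa^{1/2}+d_2\kappa\theta^{1/2})\epsilon^{-3})$ |

### 1.1 Main Contributions

We propose a zeroth-order blockwise variance-reduced proximal method, ZO-BVRP. Under the assumptions of [1], it lowers the coefficient of $d_1$ by a factor $\kappa^{5/2}$ relative to [1], and by a factor $\kappa$ relative to the benchmark. When $\theta=1$, it also lowers the coefficient of $d_2$ by a factor $\sqrt\kappa$ relative to the benchmark. The guarantee concerns $\nabla\Phi$ itself, and the stepsizes do not depend on $\epsilon$.

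We prove a lower bound that matches the upper bound jointly in both dimensions, $\kappa$, $\theta$ and $\epsilon$, up to a factor $\log(d_1+d_2)$. The hard instances satisfy every assumption of [1], including concavity of each sample. When $\theta=\kappa$ and $d_2\ge d_1$, our upper bound has the same order as the benchmark, and the lower bound shows that no polynomial improvement is possible in high dimension.

For finite sums with $n\ge\kappa\theta$, we obtain the leading term $(d_1+d_2\sqrt\theta)\sqrt{n\kappa}\,\epsilon^{-2}$. The best first-order methods [5, 6] yield $(d_1+d_2)\min\{\sqrt n\kappa,n^{3/4}\sqrt\kappa\}\epsilon^{-2}$ up to logarithms.

### 1.2 Related Work

*Upper bounds.* Recursive gradient estimators come from SARAH [7] and SPIDER [8]. SREDA [9] applied them to (1). Proximal schemes for (1) appear in [10, 6, 11]. Other gradient-free $\epsilon^{-3}$ methods include [12], which treats Polyak–Łojasiewicz problems, and [13]. The latter assumes a variance bound on the zeroth-order estimator itself, so its dimension dependence is not comparable with ours.

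The algorithm closest to ours is Zhou's first-order finite-sum method RPDA [5]. It carries a recursive estimator across proximal subproblems and ends with a refinement phase, and we use the same architecture. Our gains come from separate sampling schedules for the two blocks and from a metric that exploits sample concavity. Bounding variance by a Bregman divergence goes back to the analysis of SVRG [14].

*Lower bounds.* We use hidden directions and a bounded input map as in [15], and noise attached to the active stage as in [16]. The quadratic coupling that turns a minimization instance into a minimax instance is from [3]. Joint dimension-accuracy lower bounds for zeroth-order minimization were proved on balls in [17] and globally by Xia and Yuan [18], who obtain $\Omega(d\epsilon^{-4})$ without averaged smoothness. Like [18], we separate a progress variable from a variable in which a new direction must be estimated at each stage. The additional difficulty here is to hide those directions with samples that are concave in $y$ and smooth on average. Our information bound follows ideas from communication-constrained estimation [19].

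### 1.3 Notations

We write $z=(x,y)$, and $w^x,w^y$ for the two blocks of a vector $w$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\mathbf e_j$ is a standard basis vector. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2 Preliminaries

### 2.1 Zeroth-order Gradient Estimator

A query names a point $z$ and an index $i$, and returns $F(z;\xi_i)$. In the online case, $\xi_1,\xi_2,\dots$ are independent and are not shown to the algorithm. Indices may be reused. Define

$$\hat\nabla F(z;\xi)=\sum_{j=1}^{d_1+d_2}\frac{F(z+\delta\mathbf e_j;\xi)-F(z;\xi)}{\delta}\,\mathbf e_j,\qquad \hat\nabla f=\mathbb E\hat\nabla F.$$

For a block $\bullet\in\{x,y\}$, we use the estimators

$$R^\bullet_B(z)=\frac1B\sum_{i=1}^B\hat\nabla_\bullet F(z;\xi_i),\qquad D^\bullet_S(z,z')=\frac1S\sum_{i=1}^S\big[\hat\nabla_\bullet F(z;\xi_i)-\hat\nabla_\bullet F(z';\xi_i)\big].$$

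Each call draws fresh samples. One sample costs $O(d_1)$ queries in the $x$-block and $O(d_2)$ queries in the $y$-block.

### 2.2 Technical Assumptions

The following assumptions are those of [1].

**Assumption 1.** $\Phi^*:=\inf\Phi>-\infty$.

**Assumption 2.** $\mathbb E\|\nabla F(z;\xi)-\nabla F(z';\xi)\|^2\le\ell^2\|z-z'\|^2$ for all $z,z'$.

**Assumption 3.** Each $f(x,\cdot)$ is $\mu$-strongly concave, and each $F(x,\cdot;\xi)$ is concave.

**Assumption 4.** $\mathbb E\|\nabla F(z;\xi)-\nabla f(z)\|^2\le\sigma^2$ for all $z$.

As usual, $\nabla f=\mathbb E\nabla F$ and $\kappa=\ell/\mu$.

**Definition 1.** The problem has *index* $\theta\in[1,\kappa]$ if either $\theta=\kappa$, or $\nabla_yF(x,\cdot;\xi)$ is $\theta\ell$-Lipschitz for all $x$ and $\xi$.

Thus $\theta=\kappa$ imposes no further condition. One may take $\theta=1$ when each sample is $\ell$-smooth. The same holds when $F$ is affine in $y$ apart from a deterministic regularizer, as in the distributionally robust objective tested in [1].

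Let $y^*(x)$ maximize $f(x,\cdot)$. Danskin's formula $\nabla\Phi(x)=\nabla_xf(x,y^*(x))$ and strong concavity give

$$\|\nabla\Phi(x)\|\le\|\nabla_xf(x,y)\|+\kappa\|\nabla_yf(x,y)\|\quad\text{for all }y.\tag{2}$$

We measure the starting point by a number

$$\Delta\ge[\Phi(x_0)-\Phi^*]+[\Phi(x_0)-f(x_0,y_0)].\tag{3}$$

A warm start removes the second bracket at a cost independent of $\epsilon$ (Remark 1 in Appendix B).

## 3 ZO-BVRP: Blockwise Variance Reduction Algorithm

**Algorithm 1: ZO-BVRP**

1. For $t=0,\dots,T-1$:
   - For each block $\bullet$, set $g_t^\bullet=R^\bullet_{B_\bullet}(z_t)$ if $q_\bullet$ divides $t$. Otherwise set $g_t^\bullet=g_{t-1}^\bullet+D^\bullet_{S_\bullet}(z_t,z_{t-1})$.
   - Set $z_{t+1}=\mathrm{Solve}(z_t,g_t,x_t)$.
2. Draw $\tau$ uniformly from $\{0,\dots,T-1\}$. Set $z'_0=z_\tau$ and $g'_0=(R^x_{B_x}(z_\tau),R^y_{B'}(z_\tau))$.
3. For $k=0,\dots,T'-1$:
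   - Set $z'_{k+1}=\mathrm{Solve}(z'_k,g'_k,x_\tau)$.
   - Set $g'_{k+1}=g'_k+\big(D^x_{S'}(z'_{k+1},z'_k),\,D^y_{S'_k}(z'_{k+1},z'_k)\big)$.
4. Output $\hat x=x'_{T'}$.

**Algorithm 2: $\mathrm{Solve}(z,g,x^c)$**

1. Set $\tilde z_0=z$. For $k=0,\dots,m-1$, set
$$\tilde x_{k+1}=\tilde x_k-\frac\eta\ell\big[g^x+D^x_1(\tilde z_k,z)+2\ell(\tilde x_k-x^c)\big],\qquad \tilde y_{k+1}=\tilde y_k+\frac\eta\mu\big[g^y+D^y_{\lceil\theta\rceil}(\tilde z_k,z)\big].$$
2. Return a uniformly chosen element of $\tilde z_0,\dots,\tilde z_{m-1}$.

(a) The inner loop performs $m=\Theta(\kappa)$ descent ascent steps on a proximal subproblem centered at $x^c$. Its stepsizes are $\Theta(1/(\kappa\ell))$ for $x$ and $\Theta(1/\ell)$ for $y$.

(b) The outer loop estimates the $x$-gradient to accuracy $\epsilon$ and the $y$-gradient to accuracy $\epsilon/\sqrt\kappa$. Each block has its own batch sizes and refresh period.

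(c) Steps 2 and 3 freeze the center. They convert stationarity of the Moreau envelope into stationarity of $\Phi$.

## 4 Convergence Analysis of ZO-BVRP

### 4.1 Main Results

**Theorem 1 (online case).** *Suppose Assumptions 1–4 hold, the problem has index $\theta$, and $\epsilon\le\min\{\sigma,\sqrt{\ell\Delta}\}$. With the parameters of Appendix B, Algorithm 1 achieves $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon^2$ using at most*

$$C\Big[(d_1\sqrt\kappa+d_2\kappa\sqrt\theta)\frac{\ell\Delta\sigma}{\epsilon^3}+(d_1+d_2\theta)\frac{\kappa\ell\Delta}{\epsilon^2}+(d_1+d_2\kappa^2)\frac{\sigma^2}{\epsilon^2}+d_1\kappa\log\kappa+d_2\kappa^2\theta\Big]\tag{4}$$

*queries. If $\epsilon\le\min\{\sigma/\sqrt\kappa,\ \ell\Delta/(\kappa\sigma)\}$, this is*

$$O\big((d_1\sqrt\kappa+d_2\kappa\sqrt\theta)\,\ell\Delta\sigma\,\epsilon^{-3}\big).$$

For fixed $\ell,\Delta,\sigma$, every term of (4) is $O((d_1+d_2)\kappa^3\epsilon^{-3})$, so the lower-order terms never exceed the bound of [1].

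**Theorem 2 (finite-sum case).** *Suppose Assumptions 1–3 hold, the problem has index $\theta$, and $\epsilon^2\le\ell\Delta$. Replace each estimator $R$ by the average over all $n$ samples. With the parameters of Appendix C, Algorithm 1 achieves $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon^2$ using at most*

$$C\Big[(d_1+d_2)n+\big((d_1+d_2\sqrt\theta)\sqrt{n\kappa}+(d_1+d_2\theta)\kappa\big)\frac{\ell\Delta}{\epsilon^2}+d_1\kappa\log\kappa+d_2\kappa^2\theta\Big]$$

*queries.*

Both proofs remain valid when exact sample gradients replace finite differences. The number of gradient calls is then given by setting $d_1=d_2=1$ in the bounds. For $\theta=1$, the leading terms become $\kappa\epsilon^{-3}$ online and $\sqrt{n\kappa}\,\epsilon^{-2}$ for $n\ge\kappa$. These lie below the lower bounds of [3] and [5] for averaged smoothness, which concern larger problem classes. For $n<\kappa\theta$, the accelerated method of [6] can be faster than Theorem 2.

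**Theorem 3 (lower bound).** *There are absolute constants $c,C>0$ with the following property. Let $\kappa\ge C$, $\theta\in[1,\kappa]$, $\epsilon\le c\min\{\sigma/\kappa,\ \ell\Delta/\sigma\}$, and*

$$\min\{d_1,d_2\}\ge C\Big(\frac{\kappa^{3/2}\ell\Delta\sigma}{\epsilon^3}+\frac{\ell^2\Delta^2}{\epsilon^4}\log(d_1+d_2)\Big).$$

*Consider any randomized adaptive algorithm that makes at most*

$$c\,\frac{(d_1\sqrt\kappa+d_2\kappa\sqrt\theta)\,\ell\Delta\sigma}{\epsilon^3\log(d_1+d_2)}$$

*queries. There is an online problem of index $\theta$, satisfying Assumptions 1–4 and (3) with $z_0=0$, on which its output has $\mathbb E\|\nabla\Phi(\hat x)\|\ge2\epsilon$.*

### 4.2 Outline of Technical Proof

**Proof sketch of Theorem 1.**

**Step 1.** We define a metric $\rho$ that includes the mean-square change of the sample dual gradients. Proximal saddle points are stable in $\rho$, and Algorithm 2 contracts toward them.

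**Step 2.** We bound the accumulated tracking and estimation errors together, as in [1], but with the Moreau envelope as the potential. The total squared movement in $\rho$ is $O(\Delta)$.

**Step 3.** With refresh period $q$, the average number of samples per outer step is of order $\sigma^2/(\epsilon^2q)+\kappa q$ for $x$, and $\kappa\sigma^2/(\epsilon^2q)+\kappa\theta q$ for $y$. Optimizing the two periods separately gives the factors $\sqrt\kappa$ and $\kappa\sqrt\theta$.

**Proof sketch of Theorem 3.** The instance hides $T$ vectors in $\mathbb R^d$, called keys. Finding a stationary point requires locating all of them. Each sample contains the keys with noise of size $K$, inside a concave function of a random quadratic form. A small Gaussian perturbation of this form limits each query to $O(\log d)$ nats of information. Locating all keys then costs $\Omega(dTK^2/\log d)$ queries. Placing the keys in $x$ or in $y$ gives the two terms.

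## 5 Conclusion

For small $\epsilon$ and large dimension, the online query complexity of (1) is $(d_1\sqrt\kappa+d_2\kappa\sqrt\theta)\ell\Delta\sigma\epsilon^{-3}$, up to one logarithm. Removing that logarithm, treating low dimensions, and finding a matching finite-sum lower bound remain open.

# Supplementary Materials

## A Technical Lemmas

Define the dual pair of norms $\|z\|_\circ^2=\ell\|x\|^2+\mu\|y\|^2$ and $\|w\|_*^2=\|w^x\|^2/\ell+\|w^y\|^2/\mu$. Let

$$\rho(z,z')^2=\|z-z'\|_\circ^2+\frac1\ell\|\nabla_yf(z)-\nabla_yf(z')\|^2+\frac1{\theta\ell}\mathbb E_\xi\|\nabla_yF(z;\xi)-\nabla_yF(z';\xi)\|^2.$$

Since $\rho$ is the distance between images in a Hilbert space, it satisfies the triangle inequality.

Let $\mathcal G(z)=(\nabla_xf(z)+2\ell x,\,-\nabla_yf(z))$. The function $f(z)+\ell\|x-x^c\|^2+\langle w,z\rangle$ is $\ell$-strongly convex in $x$ and $\mu$-strongly concave in $y$. Its unique saddle point $Z(x^c,w)$ solves

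$$\mathcal G(z)=(2\ell x^c-w^x,\ w^y).\tag{5}$$

**Lemma 1.** *Put*

$$\mathcal B(z,z')=\tfrac\ell2\|x-x'\|^2+f(x,y)-f(x,y')+\langle\nabla_yf(z),y'-y\rangle.$$

*Then:*

*(a) $\rho(z,z')^2\le10\,\mathcal B(z,z')$.*

*(b) $\langle\mathcal G(z)-\mathcal G(z'),z-z'\rangle\ge\max\{\|z-z'\|_\circ^2,\ \rho(z,z')^2/5\}$.*

*(c) $\|\mathcal G(z)-\mathcal G(z')\|_*^2\le9\kappa\,\rho(z,z')^2$.*

*(d) $\rho(Z(x,w),Z(x,w'))^2\le5\|w-w'\|_*^2$ and $\rho(Z(x,0),Z(x',0))^2\le20\ell\|x-x'\|^2$.*

*Proof.* (a) Write $\mathcal B=\frac\ell2\|x-x'\|^2+b$, where $b$ is a Bregman divergence of $-f(x,\cdot)$. Strong concavity gives $\mu\|y-y'\|^2\le2b$. For a convex $L$-smooth function, the squared gradient difference is at most $2L$ times the Bregman divergence. Hence

$$\|\nabla_yf(x,y)-\nabla_yf(x,y')\|^2\le2\ell b,\qquad \mathbb E\|\nabla_yF(x,y;\xi)-\nabla_yF(x,y';\xi)\|^2\le2\theta\ell b.$$

For $\theta<\kappa$, the second bound follows by applying this fact to each sample and averaging. For $\theta=\kappa$, it follows from Assumption 2 and $\mu\|y-y'\|^2\le2b$. Now pass from $(x,y')$ to $(x',y')$ using Assumption 2. The three terms of $\rho^2$ are at most $2\mathcal B$, $4\mathcal B$ and $4\mathcal B$.

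(b) With $\tilde f=f+\ell\|x\|^2$, strong convexity in $x$ gives

$$\tilde f(x',y)-\tilde f(x,y')+\langle\mathcal G(z),z-z'\rangle\ge\mathcal B(z,z').$$

Add the same inequality with $z,z'$ exchanged. Then use (a) and $\mathcal B\ge\frac12\|z-z'\|_\circ^2$.

(c) The $x$-block contributes at most $9\ell\|z-z'\|^2\le9\kappa\|z-z'\|_\circ^2$. The $y$-block contributes $\kappa$ times the second term of $\rho^2$.

(d) By (b) and Cauchy–Schwarz, the inner product in (b) is at most $\|\mathcal G(z)-\mathcal G(z')\|_*^2$. So $\rho^2\le5\|\mathcal G(z)-\mathcal G(z')\|_*^2$. Apply (5). ∎

From now on, set

$$\delta=\frac{\epsilon}{2\ell\kappa^{3/2}\sqrt{d_1+d_2}},\quad \zeta=\frac{\epsilon^2}{\kappa^2\ell},\quad \gamma=10^{-5},\quad \eta=\frac{\gamma}{300\kappa},\quad m=\Big\lceil\frac{20}{\gamma\eta}\Big\rceil.$$

For a random vector $v$, write $\operatorname{Var}v=\mathbb E\|v-\mathbb Ev\|^2$.

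**Lemma 2.** *We have $\|\hat\nabla f-\nabla f\|_*^2\le\zeta$ and*

$$\frac{\operatorname{Var}D_S^x(z,z')}{\ell}\le\frac{2\kappa}S\big(\rho(z,z')^2+\zeta\big),\qquad \frac{\operatorname{Var}D_S^y(z,z')}{\mu}\le\frac{2\kappa\theta}S\big(\rho(z,z')^2+\zeta\big).$$

*If Assumption 4 holds and $\epsilon\le\sigma$, then $\operatorname{Var}R_B^\bullet\le4\sigma^2/B$.*

*Proof.* A forward difference averages a partial derivative over a segment of length $\delta$. Minkowski's inequality and Assumption 2 therefore give

$$\mathbb E\|\hat\nabla F-\nabla F\|^2\le\nu^2:=(d_1+d_2)\ell^2\delta^2/4=\mu\zeta/16.$$

This proves the first claim. One summand of $D^\bullet_S$ has second moment at most $2\mathbb E\|\nabla_\bullet F(z;\xi)-\nabla_\bullet F(z';\xi)\|^2+8\nu^2$. The expectation here is at most $\kappa\ell\rho^2$ for $x$ and $\theta\ell\rho^2$ for $y$. One summand of $R_B^\bullet$ has variance at most $2\sigma^2+2\nu^2\le4\sigma^2$. ∎

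**Lemma 3.** *Let $z^+=\mathrm{Solve}(z,g,x^c)$ and $z^*=Z(x^c,g-\hat\nabla f(z))$. Then*

$$\mathbb E\rho(z^+,z^*)^2\le\gamma\rho(z,z^*)^2+20\zeta.$$

*Proof.* Let $\rho_k=\rho(\tilde z_k,z^*)$. Let $h_k$ consist of the first bracket in Algorithm 2 and the negative of the second. Write $\mathbb E_k$ for expectation given the past. By (5) and Lemma 2, $\mathbb E_kh_k$ differs from $\mathcal G(\tilde z_k)-\mathcal G(z^*)$ by at most $\sqrt\zeta$ in the norm $\|\cdot\|_*$. Lemmas 1 and 2 give

$$2\langle\mathbb E_kh_k,\tilde z_k-z^*\rangle\ge\rho_k^2/5-\zeta,$$

$$\mathbb E_k\|h_k\|_*^2\le18\kappa\rho_k^2+2\zeta+4\kappa\big(\rho(\tilde z_k,z)^2+\zeta\big)\le26\kappa\rho_k^2+8\kappa\rho_0^2+6\kappa\zeta.$$

Expanding the square and using $26\kappa\eta\le1/10$, we obtain

$$\mathbb E_k\|\tilde z_{k+1}-z^*\|_\circ^2\le\|\tilde z_k-z^*\|_\circ^2-\tfrac\eta{10}\rho_k^2+8\kappa\eta^2\rho_0^2+2\eta\zeta.$$

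Summation yields

$$\frac1m\sum_{k<m}\mathbb E\rho_k^2\le\Big(\frac{10}{\eta m}+80\kappa\eta\Big)\rho_0^2+20\zeta\le\gamma\rho_0^2+20\zeta.\qquad∎$$

## B Proof of Theorem 1

We prove $\mathbb E\|\nabla\Phi(\hat x)\|^2\le C\epsilon^2$. Running the algorithm with $\epsilon/\sqrt C$ in place of $\epsilon$ then gives the theorem. Take the following values, each rounded up to an integer:

$$T=\frac{\ell\Delta}{\epsilon^2},\quad B_x=\frac{\sigma^2}{\epsilon^2},\quad B_y=\frac{\kappa\sigma^2}{\epsilon^2},\quad B'=\frac{\kappa^2\sigma^2}{\epsilon^2},\quad q_x=\sqrt{\frac{B_x}\kappa},\quad q_y=\sqrt{\frac{B_y}{\kappa\theta}},$$

$$S_x=\frac{2\kappa q_x}\gamma,\quad S_y=\frac{2\kappa\theta q_y}\gamma,\quad T'=2\log_2\kappa,\quad S'=\frac{2\kappa}\gamma,\quad S'_k=\frac{2\kappa\theta}\gamma\max\{1,\kappa(2/3)^k\}.$$

**Step 1: one outer iteration.** Let $\bar z_t=Z(x_t,0)$ and $w_t=g_t-\hat\nabla f(z_t)$. Define

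$$r_t=\mathbb E\rho(z_t,\bar z_t)^2,\quad s_t=\mathbb E\rho(z_{t+1},\bar z_t)^2,\quad e_t=\mathbb E\|w_t\|_*^2,\quad p_t=\ell\,\mathbb E\|x_t-\bar x_t\|^2.$$

These quantities are finite by induction on $t$. Lemma 3 and Lemma 1(d) give

$$s_t\le2\big[\gamma(2r_t+10e_t)+20\zeta\big]+10e_t\le4\gamma r_t+11e_t+40\zeta,\tag{6}$$

$$r_{t+1}\le2s_t+40\ell\,\mathbb E\|x_{t+1}-x_t\|^2\le82s_t+80p_t.\tag{7}$$

Let $\Psi(x)=\min_u\{\Phi(u)+\ell\|u-x\|^2\}$, so that $\Phi^*\le\Psi\le\Phi$. At $x_t$ the minimizer is $\bar x_t$. Using $\bar x_t$ as a candidate at $x_{t+1}$ gives

$$\mathbb E\Psi(x_{t+1})\le\mathbb E\Psi(x_t)-p_t+s_t.\tag{8}$$

To bound $r_0$, put $z^\sharp=(x_0,y^*(x_0))$. Then $\mathcal B(z^\sharp,z_0)=\Phi(x_0)-f(z_0)$. Strong convexity of the subproblem gives $f(x_0,\bar y_0)\ge\Psi(x_0)+\frac\ell2\|x_0-\bar x_0\|^2$, so $\mathcal B(z^\sharp,\bar z_0)\le\Phi(x_0)-\Phi^*$. By Lemma 1(a), $r_0\le20\Delta$.

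**Step 2: accumulated errors.** Let $\Sigma_r,\Sigma_s,\Sigma_e$ be the sums over $t<T$. From (7) and (8),

$$\Sigma_r\le100\Delta+162\Sigma_s.\tag{9}$$

Between refreshes, each block of $w_t$ is a martingale. By Lemma 2, its initial value contributes at most $4\epsilon^2/\ell$ to $e_t$. An increment at time $j$ contributes at most $(\gamma/q_\bullet)(\mathbb E\rho(z_j,z_{j-1})^2+\zeta)$, and it affects at most $q_\bullet$ values of $t$. Since $\mathbb E\rho(z_j,z_{j-1})^2\le2r_{j-1}+2s_{j-1}$,

$$\Sigma_e\le8T\epsilon^2/\ell+2\gamma(2\Sigma_r+2\Sigma_s+T\zeta).\tag{10}$$

We have $T\zeta\le T\epsilon^2/\ell\le2\Delta$. Combining (6), (9) and (10) gives $\Sigma_s\le7820\gamma\Sigma_s+C\Delta$. Hence $\Sigma_s,\Sigma_r\le C\Delta$, and

$$\mathbb E\rho(z_\tau,\bar z_\tau)^2\le C\epsilon^2/\ell.\tag{11}$$

**Step 3: refinement.** Let $w'_k=g'_k-\hat\nabla f(z'_k)$, $z_k^*=Z(x_\tau,w'_k)$ and $a_k=\mathbb E\rho(z'_k,z_k^*)^2$. By (11) and Lemmas 1(d) and 2, $a_0\le C\epsilon^2/\ell$. Lemma 3 gives

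$$\mathbb E\rho(z'_{k+1},z'_k)^2+\zeta\le3a_k+41\zeta.$$

Lemma 2 then gives $\mathbb E\|w'_{k+1}-w'_k\|_*^2\le2\gamma(3a_k+41\zeta)$. Therefore

$$a_{k+1}\le2(\gamma a_k+20\zeta)+20\gamma(3a_k+41\zeta)\le a_k/2+41\zeta.$$

Since $2^{T'}\le2\kappa^2$, we get $a_k+\zeta\le C2^{-k}\epsilon^2/\ell$ for all $k\le T'$. Write $w=w'_{T'}$ and $z^*=z^*_{T'}$. Summing the martingale variances in each block gives

$$\mathbb E\|w^x\|^2\le C\epsilon^2,\qquad \mathbb E\|w^y\|^2\le\frac{4\epsilon^2}{\kappa^2}+\frac{C\mu\epsilon^2}{\kappa\ell}\sum_{k\ge0}(3/4)^k\le\frac{C\epsilon^2}{\kappa^2}.$$

Apply (2) at $z'_{T'}$, compare the gradients there with those at $z^*$, and use (5):

$$\|\nabla\Phi(\hat x)\|\le2\ell\|x^*-x_\tau\|+\|w^x\|+\kappa\|w^y\|+2\kappa\sqrt\ell\,\rho(z'_{T'},z^*).$$

Also $\ell\|x^*-x_\tau\|^2\le2\rho(z_\tau,\bar z_\tau)^2+10\|w\|_*^2$. So each of the four terms has second moment at most $C\epsilon^2$.

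**Step 4: query count.** One call to Algorithm 2 costs $O(\kappa(d_1+d_2\theta))$ queries. Block $\bullet$ is refreshed at most $1+T/q_\bullet$ times. The total is at most a constant times

$$T\Big[d_1\big(\kappa+\sqrt{\kappa B_x}\big)+d_2\big(\kappa\theta+\sqrt{\kappa\theta B_y}\big)\Big]+d_1(B_x+\kappa\log\kappa)+d_2(B'+\kappa^2\theta).\tag{12}$$

This gives (4). The stronger condition on $\epsilon$ says that $\sigma/\epsilon\ge\sqrt\kappa$ and $\ell\Delta/\epsilon^2\ge\kappa\sigma/\epsilon$. Under it, the first term of (4) dominates the others. ∎

**Remark 1 (warm start).** The proof uses (3) only in expectation. Suppose $\Phi(x_0)-\Phi^*\le\Delta_0$ and $\epsilon^2\le\ell\Delta_0$. Run gradient ascent on $f(x_0,\cdot)$ with stepsize $1/\ell$ and estimator $R^y_B$, where $B=\lceil4\sigma^2/(\mu\Delta_0)\rceil$. By smoothness and strong concavity, the expected dual gap satisfies

$$G_{k+1}\le(1-1/\kappa)G_k+(4\sigma^2/B+\nu^2)/(2\ell).$$

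After $O(\kappa\log(2+G_0/\Delta_0))$ steps it is at most $2\Delta_0$, and one may take $\Delta=3\Delta_0$.

## C Proof of Theorem 2

Set $B_x=B_y=B'=n$, and define the other parameters by the formulas of Appendix B. The full average equals $\hat\nabla f$, so every refresh has zero error. Assumption 4 was used only to bound these errors. Steps 1–3 therefore hold without it, and (12) gives the stated count. ∎

## D Proof of Theorem 3

Apart from the problem parameters, notation in this appendix is local.

### D.1 The Hard Instance

Let $A$, $C_R$, $\Gamma$ and $\lambda_0$ be large absolute constants, chosen in this order. The constants in Lemmas 4 and 5 do not depend on them. Fix $\iota\in\{\pm1\}$, integers $T,d\ge1$, and reals $K,\lambda$ with

$$K\ge\lambda\ge\lambda_0,\qquad d\ge TK^2.\tag{13}$$

Put $\Lambda=K/\lambda$, $R=C_R\lambda\sqrt T$, $m_0=\lceil32R^2\log d\rceil$ and $m=Tm_0$. The variables are $a\in\mathbb R^d$ and $b\in\mathbb R^m$.

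*Hidden parameters.* The keys $u_j$ are the rows of $U\in\mathbb R^{T\times d}$. We require $U$ to be *regular*, meaning that its singular values lie in $[0.9,1.1]$. Split $\mathbb R^m$ into $T$ blocks of size $m_0$. Row $v_j$ of $V\in\mathbb R^{T\times m}$ has entries $\pm m_0^{-1/2}$ on block $j$ and zeros elsewhere, so the $v_j$ are orthonormal.

*Samples.* A sample is a pair $\xi=(\Xi,W)$ of independent matrices. The matrix $\Xi\in\mathbb R^{T\times d}$ has independent $N(0,1/d)$ entries. The matrix $W$ is standard Gaussian in the space of symmetric matrices of order $d+T$, with the Frobenius inner product. We condition on the sample being *good*, meaning that $\|\Xi\|\le3$ and $\|W\|\le d$. By symmetry, $\mathbb E\,\Xi=0$ still holds.

A standard Gaussian $p\times q$ matrix with $p\le q$ has all singular values within $\sqrt p+t$ of $\sqrt q$, with probability at least $1-2e^{-t^2/2}$ [20, Corollary 5.35]. The matrix $W$ is the symmetric part of a square standard Gaussian matrix. Hence an unconditioned sample is good with probability at least $1-Ce^{-cd}$. The same bound holds for regularity of a matrix $U$ with independent $N(0,1/d)$ entries.

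*The function.* Fix a smooth $\beta_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. In any dimension, let $\beta(v)=\beta_0(\|v\|^2)$. Define

$$\phi(t)=t\beta(t/2),\qquad \psi_j(a)=\beta(4(a-u_j)),\qquad s=s(b)=\beta(b/R)\,Vb,$$

$$\chi_j(t_1,\dots,t_T)=\beta(t_j)\prod_{i<j}(1-\beta(t_i)),\qquad X(b)=\chi(s/\lambda)\in\mathbb R^T.$$

For a sample $\xi$, put

$$G=U+K\Xi,\qquad Q=[G\ \ I]^\top[G\ \ I]+d^{-2}I+d^{-3}W,\qquad \omega=(\iota a/\lambda^2,\ X(b)).$$

Finally, let

$$M(a,b)=\sum_{j=1}^T\big[(1-\psi_j(a))\phi(s_j)-\lambda\phi(s_j/\lambda)\big],$$

$$P(a,b;\xi)=-\lambda^2\Big[\sqrt{1+\omega^\top Q\omega}-\sqrt{1+\|X(b)\|^2}\Big],$$

$$H(a,b;\xi)=M(a,b)+\frac{\|b\|^2}{16\lambda}+A\Big(\sqrt2\,P(a,b;\xi)+\frac\iota2\|a\|^2\Big).$$

Write $\bar P=\mathbb EP$ and $h=\mathbb EH$. The $j$-th term of $M$ is flat near $s_j=0$ unless $a$ is close to $u_j$. The vector $X$ selects the first index at which $s_j$ is small, and $P$ supplies a noisy copy of the corresponding key.

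### D.2 Proof of Supporting Lemmas

We use the standard inequality $|g'|^2\le2g\sup|g''|$ for nonnegative $C^2$ functions on $\mathbb R$.

**Lemma 4.** *We have $\|X\|\le1$, $\|DX\|\le C/\lambda$ and $\|D^2X\|\le C/\lambda^2$. Moreover,*

$$|M|\le C\lambda T,\quad \|\nabla_aM\|\le C,\quad \|\nabla_bM\|\le C\sqrt T,\quad \|\nabla^2M\|\le C.$$

*Proof.* Direct differentiation gives $\|Ds\|\le C$ and $\|D^2s\|\le C/R$.

Write $\beta_i=\beta(t_i)$. Then $\chi_j$ is the probability that the first success occurs at $j$, in independent trials with success probabilities $\beta_i$. In particular, $\|\chi\|\le1$. For a unit vector $v$, the function $\Pi=\langle v,\chi\rangle$ is affine in each $\beta_i$, and

$$|\partial_{\beta_i}\Pi|\le2\prod_{l<i}(1-\beta_l),\qquad |\partial_{\beta_i}\partial_{\beta_k}\Pi|\le2\prod_{l<k,\,l\ne i}(1-\beta_l)\quad(i<k).$$

Use $\beta'^2\le C\beta$. The squared gradient of $\Pi$ in $t$ is at most $C\sum_i\beta_i\prod_{l<i}(1-\beta_l)\le C$. The diagonal of its Hessian is bounded. The off-diagonal part has squared Frobenius norm at most

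$$C\sum_{i<k}\beta_i\beta_k\prod_{l<k,\,l\ne i}(1-\beta_l)\le C,$$

because the sum is the probability of at least two successes. The chain rule and $R\ge\lambda$ give the bounds on $X$.

Regularity gives $\|u_i-u_j\|>1$ for $i\ne j$, so the $\psi_j$ have disjoint supports. As a function of $(a,s)$, $M$ therefore has bounded $a$-gradient, bounded partial derivatives in $s$, and bounded Hessian. Composition with $s(b)$ adds a Hessian term of norm at most $C\sqrt T/R\le C$. ∎

**Lemma 5.**

*(a) Every good sample satisfies $\|\nabla P\|\le CK$, $\|\nabla^2P\|\le C\Lambda^2$, $\|\nabla^2_{bb}P\|\le C$ and $\nabla^2P\preceq\operatorname{diag}(0,CI)$.*

*(b) At every point, and for all fixed $\dot a,\dot b$,*

$$\big(\mathbb E\|\nabla^2P\cdot(\dot a,\dot b)\|^2\big)^{1/2}\le C\Lambda(\|\dot a\|/\lambda+\|\dot b\|).$$

*(c) $|\bar P|\le C(1+\|a\|)$, $\|\nabla_a\bar P\|\le C$ and $\|\nabla_b\bar P\|\le C(1+\|a\|)/\lambda$.*

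*(d) If $X(b)=\mathbf e_j$, then $\|\sqrt2\,\nabla_a\bar P+\iota u_j\|\le C(1+\|a\|)/\lambda^2$.*

*Proof.* The matrix $E=d^{-2}I+d^{-3}W$ satisfies $0\preceq E\preceq2d^{-2}I$. Append the rows of $E^{1/2}$ to $[G\ \ I]$, and call the result $[\tilde G\ \ \tilde I]$. By (13),

$$\|\tilde G\|\le CK,\qquad \|\tilde I\|\le2,\qquad \mathbb E\|\tilde Gv\|^2\le C(1+K^2T/d)\|v\|^2\le C\|v\|^2.\tag{14}$$

Let $\mathsf n(v)=\sqrt{1+\|v\|^2}$. It satisfies $\|\nabla\mathsf n\|\le1$ and $0\preceq\nabla^2\mathsf n\preceq I$. With $p=\iota\lambda^{-2}\tilde Ga+\tilde IX$ and $p_0=(X,0)$, we have $P=-\lambda^2[\mathsf n(p)-\mathsf n(p_0)]$. Since $\tilde I^\top\nabla\mathsf n(p_0)=\nabla\mathsf n(X)$,

$$\nabla_aP=-\iota\tilde G^\top\nabla\mathsf n(p),\qquad \nabla_bP=-\lambda^2(DX)^\top\tilde I^\top[\nabla\mathsf n(p)-\nabla\mathsf n(p_0)].\tag{15}$$

Also,

$$\nabla^2P=-J^\top\nabla^2\mathsf n(p)J+\operatorname{diag}(0,\mathcal R),\qquad J=[\iota\tilde G/\lambda\ \ \ \lambda\tilde I\,DX],$$

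where $\|\mathcal R\|\le C$ by Lemma 4. The second block of $J$ has norm at most $C$, and $\|J\|\le C\Lambda$. Together with (14) and (15), this proves (a) and (b).

Since $d\ge\lambda^2$, (14) gives

$$(\mathbb E\|p-p_0\|^2)^{1/2}\le C(1+\|a\|)/\lambda^2.$$

This yields the bounds on $\bar P$ and $\nabla_b\bar P$. For a unit vector $v$, $|\langle\nabla_a\bar P,v\rangle|\le\mathbb E\|\tilde Gv\|\le C$. This completes (c).

If $X=\mathbf e_j$, then $\mathbb E\,\tilde G^\top\nabla\mathsf n(p_0)=u_j/\sqrt2$. Replacing $p_0$ by $p$ changes the inner product with a unit vector $v$ by at most $\mathbb E[\|\tilde Gv\|\,\|p-p_0\|]$. Cauchy–Schwarz proves (d). ∎

**Lemma 6.** *If $\|\nabla h(a,b)\|<1/2$, then $\|b\|<R$ and $|\langle v_j,b\rangle|>2\lambda$ for every $j$.*

*Proof.* We have

$$\nabla_ah=\nabla_aM+A(\sqrt2\,\nabla_a\bar P+\iota a).\tag{16}$$

Lemmas 4 and 5(c) give $\|a\|\le C$, with $C$ independent of $A\ge1$. For large $\lambda_0$, it follows that $\sqrt2A\|\nabla_b\bar P\|\le1/4$. The bound on $\nabla_bh$ then gives $\|b\|/(8\lambda)\le C\sqrt T$, so $\|b\|<R$ for large $C_R$. Thus $s=Vb$ near $b$, and

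$$\langle v_j,\nabla_bM\rangle=(1-\psi_j(a))\phi'(s_j)-\phi'(s_j/\lambda).$$

Suppose some coordinate of $s$ has modulus at most $2\lambda$. We find an index $j$ with $|s_j|\le2\lambda$ and $(1-\psi_j(a))\phi'(s_j)=0$.

- If some $|s_j|$ lies in $[\lambda,2\lambda]$, then $\phi'(s_j)=0$, and we take that index.
- Otherwise $X=\mathbf e_j$, where $j$ is the first index with $|s_j|<\lambda$. By (16) and Lemma 5(d), $\|a-u_j\|\le C/A+C/\lambda^2\le1/4$. Hence $\psi_j(a)=1$.

For this index, $\langle v_j,\nabla_bh\rangle\le-1+\frac14+\frac14=-\frac12$. This is a contradiction. ∎

**Lemma 7.** *Draw $U$ with independent $N(0,1/d)$ entries, conditioned on regularity. Draw the signs of $V$ independently and uniformly. Suppose an algorithm makes at most $N\le c\,dTK^2/\log d$ queries to $H$ and outputs $b'\in\mathbb R^m$. Then the event*

$$\|b'\|\le2R\quad\text{and}\quad\min_j|\langle v_j,b'\rangle|>1\tag{17}$$

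*has probability at most $1/2$.*

*Proof.* Fix the algorithm's random seed. By padding and relabeling, assume that it makes exactly $N$ queries $(a_t,b_t,i_t)$ with $i_t\le N$. Note that $N\le cd^2$.

Draw $U$ and the $N$ samples without conditioning. Let $\mathcal E$ be the event that $U$ is regular and all samples are good. Off $\mathcal E$, read the square root of a negative number as zero. Since $d\ge\lambda_0^2$, we have $\mathbb P(\mathcal E)\ge0.9$. Conditioning on $\mathcal E$ gives the law in the statement. It suffices to show that $\mathcal E$ and (17) occur together with probability at most $0.4$.

**Step 1: a simulated oracle.** Fix a smooth $\pi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$. Let $\vartheta_{jt}$ be independent uniform variables on $(0,1)$. Put $\hat a_t=a_t/\|a_t\|$, with $\hat a_t=0$ if $a_t=0$.

All indices start closed. At query $t$, a closed index $j$ opens permanently if $\vartheta_{jt}<\pi(\langle u_j,\hat a_t\rangle)$. The simulator then evaluates $H$ with $s_j$ and $\psi_j$ replaced by zero for each closed $j$.

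Define *run $j$* as the same simulation with index $j$ forbidden to open. Its queries agree with the simulation up to and including the query at which $j$ opens. If $j$ never opens, the outputs agree as well. Run $j$ is independent of $v_j$.

For fixed $v$ with $\|v\|\le2R$, Hoeffding's inequality gives

$$\mathbb P(|\langle v_j,v\rangle|>1)\le2e^{-m_0/(8R^2)}\le2d^{-4}.$$

Apply this in each run $j$ to the vectors $\beta(b_t/R)b_t$, and to the output if its norm is at most $2R$. Outside an event of probability $2/d$, the simulation has two properties:

- Every closed index has $|s_j(b_t)|\le1$.
- The output can satisfy (17) only if all indices have opened.

If $j$ remains closed at query $t$, then $\langle u_j,\hat a_t\rangle<1/2$. For regular $U$, this gives $\|a_t-u_j\|^2\ge0.81-0.25$, so $\psi_j(a_t)=0$. When also $|s_j|\le1$, the $j$-th term of $M$ vanishes and $\beta(s_j/\lambda)=1$. Thus, on $\mathcal E$ and outside the exceptional event, all simulated answers are the true answers. It remains to show that all indices open with probability at most $1/4$.

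**Step 2: integration by parts.** Let $\hat u_j=\hat a_t$ if $j$ opens at query $t$, and $\hat u_j=0$ if it never opens. An open index has $\langle u_j,\hat u_j\rangle\ge1/4$, so

$$\mathbb P(\text{all open})\le\frac4T\sum_j\mathbb E\langle u_j,\hat u_j\rangle.\tag{18}$$

Fix $j$. Condition on $V$, all $G_i$ and $W_i$, and all $u_l$ and $\vartheta_{lt}$ with $l\ne j$. This determines run $j$, whose directions we again call $\hat a_t$. Write $\Xi_{ij}$ for row $j$ of $\Xi_i$. The conditional law of $u_j$ is Gaussian, and the gradient of its log-density is

$$-d\Big(u_j-K^{-1}\sum_i\Xi_{ij}\Big).$$

Let $\pi_t=\pi(\langle u_j,\hat a_t\rangle)$ and $\alpha_t=\prod_{t'<t}(1-\pi_{t'})$. Averaging $\hat u_j$ over the $\vartheta_{jt}$ gives $\varphi(u_j)=\sum_t\pi_t\alpha_t\hat a_t$. We have $\|\partial\varphi/\partial\pi_t\|\le2\alpha_t$, $|\pi'|\le C\sqrt\pi$ and $\sum_t\pi_t\alpha_t\le1$. Therefore

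$$|\operatorname{div}\varphi|\le C\sum_t\sqrt{\pi_t\alpha_t}\le C\sqrt N.$$

Gaussian integration by parts now yields

$$\mathbb E\langle u_j,\hat u_j\rangle\le\frac1K\,\mathbb E\Big\langle\sum_i\Xi_{ij},\hat u_j\Big\rangle+\frac{C\sqrt N}d.\tag{19}$$

**Step 3: information per query.** Let $\mathcal F_0$ be generated by $U$, $V$ and all $\vartheta_{jt}$. Given $\mathcal F_0$ and the past, the simulated answer is a function of the single linear measurement $\langle\omega_t\omega_t^\top,Q_{i_t}\rangle$.

Orthonormalize the test matrices used on each sample. If a test is redundant, use any new orthonormal test instead. One exists because $N<d^2/2$. The whole simulation is then determined by $\mathcal F_0$ and the observations

$$Y_t=\big\langle L_t,[G_{i_t}\ I]^\top[G_{i_t}\ I]\big\rangle+d^{-3}\langle L_t,W_{i_t}\rangle.$$

Let $\mathcal F_t$ be generated by $\mathcal F_0$ and $Y_1,\dots,Y_t$. Both $i_t$ and $L_t$ are $\mathcal F_{t-1}$-measurable. The matrix $L_t$ has unit Frobenius norm and is orthogonal to the earlier tests on sample $i_t$. Hence $\langle L_t,W_{i_t}\rangle$ is standard normal given $\mathcal F_{t-1}$ and all the $\Xi_i$.

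The first term of $Y_t$ has second moment at most $\sum_{i\le N}\mathbb E\|[G_i\ I]\|_F^4\le d^C$. A Gaussian channel with signal-to-noise ratio $\mathrm{SNR}$ carries at most $\frac12\log(1+\mathrm{SNR})$ nats. The chain rule for mutual information gives

$$I(\Xi_{1:N};Y_{1:N}\mid\mathcal F_0)\le CN\log d.$$

The likelihood of $Y_{1:t}$ is a product of factors, each involving one $\Xi_i$. So the $\Xi_i$ remain independent given $\mathcal F_t$. In particular, at time $t$ only the martingale with index $i_t$ among $\bar\Xi_{i,t}=\mathbb E[\Xi_i\mid\mathcal F_t]$ changes. These martingales start at zero, and orthogonality of their increments gives

$$\mathbb E\Big\|\sum_i\bar\Xi_{i,N}\Big\|_F^2=\sum_i\mathbb E\|\bar\Xi_{i,N}\|_F^2\le\frac2d\,I(\Xi_{1:N};Y_{1:N}\mid\mathcal F_0)\le\frac{CN\log d}d.\tag{20}$$

The first inequality holds because a law with mean $v$ has relative entropy at least $d\|v\|^2/2$ with respect to $N(0,I/d)$.

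The $\hat u_j$ are $\mathcal F_N$-measurable and satisfy $\sum_j\|\hat u_j\|^2\le T$. Combining (18)–(20) by Cauchy–Schwarz gives

$$\mathbb P(\text{all open})\le C\sqrt{\frac{N\log d}{dTK^2}}+\frac{C\sqrt N}d\le\frac14$$

for small enough $c$. ∎

### D.3 Proof of Theorem 3

**Step 1: the minimax instance.** Introduce $b'\in\mathbb R^m$, and set

$$\mathcal H(a,b,b';\xi)=H(a,b;\xi)-\frac\Gamma2\|b-b'\|^2.$$

The variable $b$ is maximized and $b'$ is minimized. The variable $a$ is minimized if $\iota=1$ and maximized if $\iota=-1$. By Lemmas 4 and 5(a), for large $A$ and then large $\Gamma$, every sample of $\mathcal H$ is $1$-strongly concave in the maximized variables.

Let $C_1$ be a large absolute constant and $c_1,c_2$ small ones. Put

$$\ell_0=\ell/C_1,\qquad k=\kappa/C_1\ge1,\qquad r=8\epsilon/\ell_0,\qquad F=\ell_0r^2\,\mathcal H.$$

We use two scalings.

| Case | $\iota$ | $x/r$ | $y/(r\sqrt k)$ | $d$ | $K$ | $\Lambda$ |
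|---|---|---|---|---|---|---|
| X | $+1$ | $(a,b')$ | $b$ | $\lfloor d_1/2\rfloor$ | $c_1\sigma/\epsilon$ | $\sqrt k$ |
| Y | $-1$ | $b'$ | $(a,b)$ | $\lfloor d_2/2\rfloor$ | $c_1\sqrt k\,\sigma/\epsilon$ | $\sqrt{k\min\{\theta,k\}}$ |

In both cases, set $\lambda=K/\Lambda$ and $T=\lfloor c_2\ell\Delta/(\lambda\epsilon^2)\rfloor$. Unused coordinates of $x$ are ignored. Unused coordinates of $y$ receive the term $-\frac\mu2\|\cdot\|^2$.

We have $c_1\sigma/(\epsilon\sqrt k)\le\lambda\le c_1\sigma/\epsilon$. The condition on $\epsilon$ therefore gives $\lambda\ge\lambda_0\sqrt k$ and $T\ge1$. Consequently,

$$TK^2\asymp K\Lambda\frac{\ell\Delta}{\epsilon^2}\asymp\frac{\ell\Delta\sigma}{\epsilon^3}\times\begin{cases}\sqrt\kappa&\text{in case X},\\ \kappa\sqrt\theta&\text{in case Y}.\end{cases}\tag{21}$$

Also $m\le C\lambda^2T^2\log d\le C\ell^2\Delta^2\epsilon^{-4}\log d$. The dimension condition thus gives (13) and $m\le\min\{d_1,d_2\}/2$.

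**Step 2: the assumptions.** On the coordinates in use, let $S$ be the identity on $x$ and $k^{-1/2}$ times the identity on $y$. Then

$$\nabla F=8\epsilon\,S\nabla\mathcal H,\qquad \nabla^2F=\ell_0\,S\nabla^2\mathcal H\,S.$$

Only the term containing $P$ is random. The rest of $\mathcal H$ has Hessian norm at most $C$.

*Concavity.* Every sample is strongly concave in $y$ with modulus $\ell_0/k=\mu$.

*Variance.* By Lemma 5(a), the random part of $\nabla F$ has norm at most $C\epsilon K$ in case X and $C\epsilon K/\sqrt k$ in case Y. Both are at most $\sigma$ for small $c_1$.

*Averaged smoothness.* Let $v$ be a unit vector. By Lemma 5(b), the root mean square of $S\nabla^2P\,Sv$ is at most $C\Lambda(1/\lambda+1/\sqrt k)\le C$ in case X. In case Y it is at most $C\Lambda/k\le C$. Integrating along segments gives Assumption 2 with constant $C\ell_0\le\ell$.

*Index.* By Lemma 5(a), on the coordinates in use, $\|\nabla^2_{yy}F\|$ is at most $C\ell_0/k$ in case X and $C\ell_0\Lambda^2/k$ in case Y. Both are at most $\theta\ell$.

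*Initial gap.* Lemmas 4 and 5(c) give

$$\Big|h(a,b)-\frac{\iota A}2\|a\|^2-\frac{\|b\|^2}{16\lambda}\Big|\le C(\lambda T+\|a\|).$$

Choosing $b=b'$, and also $a=0$ in case Y, shows that $\Phi^*\ge-C\ell_0r^2\lambda T$. The same estimate bounds $\Phi(0)$ and $|f(0,0)|$ by $C\ell_0r^2\lambda T$. Hence Assumption 1 and (3) hold for small $c_2$.

**Step 3: the query bound.** Let $(a,b,b')$ correspond to $(x,y^*(x))$. Optimality in $b$ gives $\nabla_bh=\Gamma(b-b')$, which also equals $\nabla_{b'}\mathbb E\mathcal H$. In case Y, optimality in $a$ gives $\nabla_ah=0$. So in both cases

$$\|\nabla\Phi(x)\|=8\epsilon\,\|\nabla h(a,b)\|.$$

If $\|\nabla\Phi(x)\|<4\epsilon$, then $\|b-b'\|\le1$, and Lemma 6 shows that $b'$ satisfies (17).

A query to $F$ can be answered with one query to $H$. By Lemma 7, an algorithm with at most $c\,dTK^2/\log d$ queries has $\|\nabla\Phi(\hat x)\|\ge4\epsilon$ with probability at least $1/2$. Hence $\mathbb E\|\nabla\Phi(\hat x)\|\ge2\epsilon$ for some fixed regular $U$ and some fixed $V$. Choose the case with the larger value of $dTK^2$ and apply (21). This proves the theorem. ∎
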